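# The Exact Worst-Case Gain of Coordinated Beamforming over Interference Nulling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Coordinated beamforming meets signal-to-interference-and-noise-ratio (SINR) targets in a multicell downlink with the least power. This paper determines how far this optimum can be ahead of nulling, in which each beam is a channel vector projected away from a suitably chosen set of users. Consider any number of cells, each with $M$ antennas and $K\le M$ single-antenna users, and arbitrary channels. If some beamformers give all users the SINR $(M-K+1)^{2-1/p}\gamma+K-1$, then nulling beamformers without intracell interference give them the SINR $\gamma$, with no increase in the $\ell_p$ norm of the base-station powers, $1\le p\le\infty$. The same holds for antenna powers if a beam may leave antennas unused. For every $M$, $K$, $p$ and $\gamma$, no smaller threshold works, even when nulling is granted any constant factor more power. Under a total power budget, the worst-case gain in common rate over all nulling designs is exactly $\log_2\max\{M-K+1,(M+1)/2\}$ bits per user. When $K=M$, coordination adds at most $K-1$ to the common SINR of per-cell zero-forcing, and no deterministic per-cell rule has a better guarantee.**

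***Index Terms*—Coordinated beamforming, partial zero-forcing, per-antenna power, dirty-paper coding, volume sampling.**

## I. INTRODUCTION

Dahrouj and Yu [1] compute the jointly optimal beamformers of a multicell downlink under SINR constraints, minimizing either the total weighted power or the maximum antenna power. Their optimum is global, so it cannot be improved within their model. What remains open is how large its advantage can be. Their simulations suggest that the advantage comes from spare antennas, and that it survives when there are too few antennas to null every out-of-cell user.

This paper compares the optimum with a system that spends its spare antennas on exact nulls and ignores the remaining users when forming a beam. The main result is a lower bound on the optimal power: meeting the target in the table below, with any beamformers, costs at least as much as meeting the target $\gamma$ by nulling.

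| Criterion | Linear beamforming ($K\le M$) | Per-cell dirty-paper coding |
|---|---|---|
| Total weighted power | $(M-K+1)\gamma+K-1$ | $M\gamma$ |
| Maximum base-station or antenna power | $(M-K+1)^2\gamma+K-1$ | $M^2\gamma$ |

For the antenna criterion, a beam may also place a null on an antenna, that is, leave it unused. The entries do not depend on the number of cells, the channels or the noise level.

Explicit networks show that no entry can be lowered. In the linear case this holds for all $\gamma$ when nulling must remove intracell interference, and for all $\gamma>1$ without that requirement. For four antennas and three users per cell, a configuration simulated in [1], the first entry is $2\gamma+2$.

The bounds also identify how many cross channels a precoder must use. A well-chosen set of $M-K$ per base-station gives a guarantee that is independent of the network, and $M-K-1$ give none. The choice of that set may use network-wide information. All results concern the worst case, and no claim is made about typical fading.

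### A. Related Work

The optimal beamformers are obtained from uplink-downlink duality [1]–[3]. Their gain over simpler schemes has been computed for random channels in the large-system limit [4], [5]. The per-cell equilibrium is studied in [6], and adaptive intercell nulling in [7].

The closest comparison is that of Jindal, Andrews and Weber [8]. They show that partial zero-forcing and minimum-mean-squared-error (MMSE) receivers support the same order of link density in Poisson networks with Rayleigh fading; see [9] for cellular networks. The high-SNR gap between zero-forcing and MMSE reception is analyzed in [10]. These results depend on a channel distribution or a limit. We know of no earlier sharp comparison valid for all multicell channels.

The choice of nulls draws on subset selection in linear algebra. Volume sampling loses a factor of one plus the dimension in least squares [11], [12]. Maximal volume gives the corresponding uniform bound [13], [14], and Theorem 2 uses the error-normalized volume of [14]. Dan *et al.* [15] interpolate between the two by the Riesz–Thorin theorem. Lemma 2 adapts their argument to include a Euclidean power term. The new elements are the removal of intracell interference at additive cost $K-1$, the passage from one beam to a coupled network for every $p$, and the matching networks.

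### B. Organization

Section II states the problem. Section III proves the bounds, and Section IV shows that they are exact. Section V treats base-stations with limited channel knowledge. Section VI concludes.

*Notations:* $(\cdot)^H$ is the conjugate transpose, $\|\cdot\|$ the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm. The $l$th coordinate vector is $\mathbf e_l$, and $\preceq$ is the semidefinite order.

## II. PROBLEM FORMULATION

### A. System Model

There are $N$ cells, each with an $M$-antenna base-station and $K$ single-antenna users. Users are numbered across the whole network. Let $\mathbf h_{jk}\in\mathbb C^M$ be the channel to user $j$ from the base-station serving user $k$. A *design* assigns a beam $\mathbf w_k\in\mathbb C^M$ to each user, and

$$\mathrm{SINR}_j=\frac{|\mathbf h_{jj}^H\mathbf w_j|^2}{I_j},\qquad I_j=\sigma^2+\sum_{k\ne j}|\mathbf h_{jk}^H\mathbf w_k|^2, \tag{1}$$

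where $\sigma^2>0$. With dirty-paper coding (DPC), each cell has a fixed encoding order, and $I_j$ omits the users of the same cell encoded before $j$. A design *meets* $\gamma$ if every SINR is at least $\gamma$. When $K\le M$, we write

$$m=M-K+1.$$

### B. Transmit Beamforming Problem

Let $P_i$ be the power of base-station $i$, let $P_{i,l}$ be the power of its $l$th antenna, and let $\alpha_i>0$. For $1\le p\le\infty$, the *cost* of a design is either

$$J_p=\|(\alpha_iP_i)_i\|_p\qquad\text{or}\qquad A_p=\|(\alpha_iP_{i,l})_{i,l}\|_p. \tag{2}$$

The two criteria of [1] are $J_1$ and, with unit weights, $A_\infty$. Statements about cost apply to both choices in (2).

### C. Nulling Systems

A *nulling beam* for user $k$ is a multiple of the projection of $\mathbf h_{kk}$ onto the orthogonal complement of $\{\mathbf h_{jk}:j\in S_k\}$, for some set $S_k$ of other users. This is the usual partial zero-forcing beam. For the cost $A_p$ only, coordinate vectors may also be nulled.

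A *nulling design* consists of nulling beams. It is *cell-orthogonal* if it has no intracell interference.

### D. Motivating Example

Let $M=2$ and $K=1$. Suppose that a base-station reaches two foreign users with independent channels $\mathbf g_1,\mathbf g_2$, and that its own user has channel $\mathbf g_1+\mathbf g_2$. A beam of unit gain produces amplitudes $x_1+x_2=1$ at the foreign users.

Nulling one of them leaves interference power $1$ at the other. An even split leaves $1/4$ at each. The split gains a factor of $2$ in total interference and a factor of $4$ at the worse user. These are the factors $m$ and $m^2$ in the table.

## III. LIMITS ON THE GAIN OF COORDINATED BEAMFORMING

### A. Weighted Power and Its $\ell_p$ Extension

**Theorem 1:** *Let $K\le M$ and $1\le p\le\infty$. Suppose that a linear design has $\mathrm{SINR}_k\ge\Gamma_k>0$ for all $k$, and that every cell $i$ satisfies*

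$$d_i=\sum_{k\text{ in cell }i}\frac1{1+\Gamma_k}<1.$$

*Then a cell-orthogonal nulling design of no greater cost has*

$$\mathrm{SINR}_k\ge\frac{(1-d_i)(1+\Gamma_k)}{m^{2-1/p}}\qquad(k\text{ in cell }i). \tag{3}$$

*In particular, if the given design meets $m^{2-1/p}\gamma+K-1$ with $\gamma>0$, then the nulling design meets $\gamma$.*

The proof uses three lemmas. The first removes intracell interference without increasing the radiation in any direction.

**Lemma 1:** *Let $\mathbf H,\mathbf W\in\mathbb C^{M\times K}$ and $\mathbf G=\mathbf H^H\mathbf W$. Let $n_k,\Gamma_k>0$ satisfy*

$$|G_{kk}|^2\ge\Gamma_k\Big(\sum_{l\ne k}|G_{kl}|^2+n_k\Big),\qquad d=\sum_k\frac1{1+\Gamma_k}<1.$$

*Let $\mathbf D$ be the positive diagonal matrix with $D_{kk}^2=(1-d)(1+\Gamma_k)n_k$. Then some $\mathbf W'$ satisfies $\mathbf H^H\mathbf W'=\mathbf D$ and $\mathbf W'\mathbf W'^H\preceq\mathbf W\mathbf W^H$.*

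*Proof:* Put $\epsilon_k=1/(1+\Gamma_k)$ and $B_k=\sum_l|G_{kl}|^2+n_k$. Let $\mathbf U$ be diagonal with the MMSE coefficients $u_k=\overline{G_{kk}}/B_k\ne0$. The $k$th row $\mathbf E_k$ of $\mathbf I-\mathbf U\mathbf G$ satisfies

$$\|\mathbf E_k\|^2+|u_k|^2n_k=1-|G_{kk}|^2/B_k\le\epsilon_k. \tag{4}$$

For a unit vector $\mathbf x$, define $a,b\ge0$ by

$$a^2=\sum_k\frac{|x_k|^2\|\mathbf E_k\|^2}{\epsilon_k},\qquad b^2=\sum_k\frac{|x_k|^2|u_k|^2n_k}{\epsilon_k}.$$

By (4), $a^2+b^2\le1$. The Cauchy–Schwarz inequality gives both $\sum_k|x_k|\|\mathbf E_k\|\le\sqrt d\,a$ and $\sqrt d\,a+\sqrt{1-d}\,b\le1$. Hence

$$\|\mathbf x^H\mathbf U\mathbf G\|\ge1-\sqrt d\,a\ge\sqrt{1-d}\,b=\|\mathbf x^H\mathbf U\mathbf D\|.$$

Since $\mathbf U$ is invertible, $\mathbf G\mathbf G^H\succeq\mathbf D^2$. Thus $\mathbf G$ is invertible and $\mathbf G^{-1}\mathbf D$ is a contraction. Take $\mathbf W'=\mathbf W\mathbf G^{-1}\mathbf D$. ∎

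The second lemma concerns a single beam and is proved in the Appendix.

**Lemma 2:** *Let $\mathbf h,\mathbf g_1,\dots,\mathbf g_n$ lie in a complex inner product space $V$ of dimension $r$. For $2\le q<\infty$ and weights $\omega_j\ge0$, put*

$$f(\mathbf u)=\omega_0\|\mathbf u\|^q+\sum_{j=1}^n\omega_j|\mathbf g_j^H\mathbf u|^q.$$

*Let $\mathbf\Pi_S$ project onto the orthogonal complement of $\{\mathbf g_j:j\in S\}$. For every $\mathbf w\in V$ with $\mathbf h^H\mathbf w=1$, there is a set $S$ with $|S|\le r-1$ and $\mathbf\Pi_S\mathbf h\ne0$ such that $\mathbf u_S=\mathbf\Pi_S\mathbf h/\|\mathbf\Pi_S\mathbf h\|^2$ satisfies*

$$f(\mathbf u_S)\le r^{q-1}f(\mathbf w).$$

Changing one beam alters the power needed by other beams, and this effect circulates through the network. The third lemma finds weights under which all beams can nevertheless be replaced independently.

**Lemma 3:** *Consider a design with positive SINRs, with or without DPC. Let $V_k$ be the orthogonal complement of those $\mathbf h_{jk}$ for which $|\mathbf h_{jk}^H\mathbf w_k|^2$ is a zero term of $I_j$. For the cost $A_p$, require also that vectors in $V_k$ vanish wherever $\mathbf w_k$ does. Suppose that $\dim V_k\le r$ for all $k$. Then some nulling design with beams in the $V_k$ has no greater cost, and each of its SINRs is at least the original one divided by $\kappa=r^{2-1/p}$.*

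*Proof:* First let $p<\infty$. Call each base-station (for $J_p$) or each antenna (for $A_p$) a *meter*, and discard meters of zero power. Meter $a$ has power $P_a$ and weight $\alpha_a$. The index $\nu$ ranges over both users and meters.

Let $\pi_{jk}$ be the fraction of $I_j$ due to beam $k$, and let $\pi_{j0}=\sigma^2/I_j>0$. Let $\pi_{ak}$ be the fraction of $P_a$ due to beam $k$. Set $y_a=(\alpha_aP_a)^p$, and define $y_k$ for the users by

$$y_k=\sum_jy_j\pi_{jk}+\sum_ay_a\pi_{ak}. \tag{5}$$

The nonnegative matrix $(\pi_{jk})$ has row sums less than one, and the last sum in (5) is positive. So (5) has a unique solution, which is positive. Summing over $k$ gives

$$\sum_jy_j\pi_{j0}=\sum_ay_a. \tag{6}$$

For $\mathbf u\in V_k$ and $\pi_{\nu k}>0$, let $\phi_{\nu k}(\mathbf u)$ be the power that $\mathbf u$ would contribute at $\nu$, divided by $\kappa$ times the power that $\mathbf w_k$ contributes there. If $\pi_{\nu k}=0$, then $\mathbf u$ contributes nothing at $\nu$, and we set $\phi_{\nu k}=0$. The function

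$$f_k(\mathbf u)=\sum_\nu y_\nu\pi_{\nu k}\,\phi_{\nu k}(\mathbf u)^p$$

has the form in Lemma 2, with $q=2p$ and all vectors projected onto $V_k$. By (5), $f_k(\mathbf w_k)=y_k/\kappa^p$, and $\kappa^p=r^{q-1}$. Lemma 2 and homogeneity therefore give a nulling beam $\mathbf u_k\in V_k$ with

$$\mathbf h_{kk}^H\mathbf u_k=\mathbf h_{kk}^H\mathbf w_k,\qquad f_k(\mathbf u_k)\le y_k. \tag{7}$$

Write $\phi_{\nu k}=\phi_{\nu k}(\mathbf u_k)$, and put

$$\Psi_{jk}=\pi_{jk}\phi_{jk}^p,\qquad c_k=\sum_ay_a\pi_{ak}\phi_{ak}^p>0.$$

With vectors indexed by users, (7) says that $\mathbf y^T\mathbf\Psi+\mathbf c^T\le\mathbf y^T$. Hence $\mathbf\Psi$ has spectral radius less than one, and $\mathbf z=(\mathbf I-\mathbf\Psi)^{-1}\boldsymbol\pi_0$ is positive. Let $t_k=z_k^{1/p}$, and use the beams $\sqrt{t_k/\kappa}\,\mathbf u_k$.

The signal power of user $j$ is multiplied by $t_j/\kappa$. By Jensen's inequality, $I_j$ is multiplied by

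$$\pi_{j0}+\sum_k\pi_{jk}\phi_{jk}t_k\le\Big(\pi_{j0}+\sum_k\Psi_{jk}z_k\Big)^{1/p}=t_j.$$

This proves the SINR claim. By Jensen's inequality and (6), the $p$th power of the new cost is

$$\sum_ay_a\Big(\sum_k\pi_{ak}\phi_{ak}t_k\Big)^p\le\mathbf c^T\mathbf z\le\mathbf y^T(\mathbf I-\mathbf\Psi)\mathbf z=\mathbf y^T\boldsymbol\pi_0=\sum_ay_a.$$

The right side is the $p$th power of the old cost.

Finally, the designs obtained for finite $p$ stay bounded as $p\to\infty$, and they lie in a finite union of subspaces. Any limit point proves the case $p=\infty$. ∎

For $p=1$, the numbers $y_j/I_j$ are the dual uplink powers of the given beams. Thus (5) extends the dual uplink of [1] to every finite $p$.

*Proof of Theorem 1:* Apply Lemma 1 in every cell, with $\mathbf H$ the in-cell channels and $n_k$ the original noise plus intercell interference. No transmit covariance increases, so neither the cost nor any intercell interference increases. User $k$ now has SINR at least $(1-d_i)(1+\Gamma_k)$.

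Each $\mathbf H$ has rank $K$, so each new beam nulls $K-1$ independent channels. Lemma 3 applies with $r=m$ and preserves these nulls, which gives (3). For a common target $\Gamma$, we have $(1-d_i)(1+\Gamma)=\Gamma-K+1$. ∎

### B. Maximum Power and a Common Set of Nulls

In Theorem 1, beams of the same cell may null different users. With the factor $m^2$, one set per cell is enough, and a cell can adopt it without harming any other cell.

**Theorem 2:** *Let $K\le M$ and $\gamma>0$. Suppose that, in a linear design, all users of some cell have SINR at least $m^2\gamma+K-1$. Then there is a set $S$ of at most $M-K$ foreign users such that beams nulling $S$ and the other in-cell users give this cell the SINR $\gamma$. They do so without increasing its power or the interference at any foreign user. If $S$ may contain antennas, it can be chosen so that no antenna power increases either.*

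*Proof:* Lemma 1 gives a precoder $\mathbf W$, of no greater covariance, with $\mathbf H^H\mathbf W=\mathbf D$ and $D_{kk}^2\ge m^2\gamma n_k$. Let the $\mathbf g_j$ be the channels to foreign users, together with the coordinate vectors if antennas are allowed.

Let $\mathbf X_S$ be the minimum-norm solution of $\mathbf H^H\mathbf X=\mathbf D$ and $\mathbf g_j^H\mathbf X=0$ for $j\in S$, when one exists. Its columns are the required nulling beams. It suffices to find $S$ with

$$\|\mathbf X_S\|_F\le m\|\mathbf W\|_F,\qquad\|\mathbf g_j^H\mathbf X_S\|\le m\|\mathbf g_j^H\mathbf W\|\quad\text{for all }j, \tag{8}$$

because the cell can then use $\mathbf X_S/m$.

By homogeneity, assume $\|\mathbf W\|_F=1$. Fix $\delta>0$ and divide each $\mathbf g_j$ by $\|\mathbf g_j^H\mathbf W\|+\delta$. This changes no $\mathbf X_S$, and now $\|\mathbf g_j^H\mathbf W\|\le1$.

Let $\mathbf a_j$ be the projection of $\mathbf g_j$ onto $\ker\mathbf H^H$, which has dimension $M-K$. Choose $S$ to maximize the volume $\mathrm{vol}(S)$ of the parallelepiped spanned by $\{\mathbf a_j:j\in S\}$, over sets of all sizes, with $\mathrm{vol}(\emptyset)=1$. The chosen vectors are independent, so $|S|\le M-K$.

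Let $\{\mathbf v_l:l\in S\}$ be their dual basis within their span. Let $\mathbf\Pi$ project onto the orthogonal complement of that span in $\ker\mathbf H^H$. For $l\in S$ and $j\notin S$,

$$\|\mathbf v_l\|=\frac{\mathrm{vol}(S-l)}{\mathrm{vol}(S)},\qquad|\mathbf g_j^H\mathbf v_l|\le\frac{\mathrm{vol}(S-l+j)}{\mathrm{vol}(S)},\qquad\|\mathbf\Pi\mathbf g_j\|=\frac{\mathrm{vol}(S+j)}{\mathrm{vol}(S)}.$$

All three ratios are at most one. Moreover,

$$\mathbf X_S=(\mathbf I-\mathbf\Pi)\mathbf W-\sum_{l\in S}\mathbf v_l\,\mathbf g_l^H\mathbf W,$$

since the right side satisfies the constraints and is annihilated by $\mathbf\Pi$. It follows that $\|\mathbf X_S\|_F\le1+|S|\le m$ and, for $j\notin S$,

$$\|\mathbf g_j^H\mathbf X_S\|\le1+|S|+\|\mathbf\Pi\mathbf g_j\|\le m.$$

The last step uses $\mathbf\Pi=0$ when $|S|=M-K$. Undo the scaling and let $\delta\to0$ along a sequence on which $S$ is constant. This gives (8). ∎

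Since no intercell interference increases, all cells that satisfy the hypothesis may make this change at once.

### C. Beamforming With Dirty-Paper Coding

**Theorem 3:** *Let $K$ be arbitrary and $1\le p\le\infty$. If a design, with or without DPC, has $\mathrm{SINR}_k\ge\Gamma_k>0$ for all $k$, then a nulling design with the same coding and no greater cost has $\mathrm{SINR}_k\ge\Gamma_k/M^{2-1/p}$.*

*Proof:* Apply Lemma 3 with $r=M$. ∎

## IV. NETWORKS THAT APPROACH THE LIMITS

### A. Construction

**Theorem 4:** *Let $1\le p\le\infty$, let $\gamma,\Gamma,R>0$, and take unit weights.*

*(a) Suppose that $K\le M$ and $\Gamma<m^{2-1/p}\gamma+K-1$. Then some network has a linear design meeting $\Gamma$ such that every cell-orthogonal nulling design meeting $\gamma$ costs more than $R$ times as much.*

*(b) Suppose that $K\le M$ and $\Gamma<m\gamma+K-1$. Then some network with only $m+1$ cells has a linear design meeting $\Gamma$, but no cell-orthogonal nulling design meeting $\gamma$ at any power.*

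*(c) If $\gamma>1$, then (a) and (b) hold for all linear nulling designs.*

*(d) With DPC and any $K$, the conclusion of (a) holds for all nulling designs whenever $\Gamma<M^{2-1/p}\gamma$.*

*Proof:* In (a)–(c) we may increase $\Gamma$, so assume $\Gamma>K-1$. For small $\varepsilon>0$, put

$$\mathbf c_l=\varepsilon^l\mathbf e_l\quad(1\le l\le M),\qquad\mathbf c_0=-\sum_{l=1}^M\mathbf c_l,\qquad\eta=(1-\varepsilon^2)^2.$$

In every cell, the users have channels $\mathbf c_0,\dots,\mathbf c_{K-1}$. Call the user with channel $\mathbf c_0$ the *edge user*.

Arrange the cells as a complete $m$-ary tree of depth $L$. Each non-leaf base-station reaches the edge users of its $m$ children through the channels $\sqrt b\,\mathbf c_K,\dots,\sqrt b\,\mathbf c_M$, with $b>0$ chosen below. All other cross channels are zero.

A beam $\mathbf w$ corresponds bijectively to amplitudes $x_l=\mathbf c_l^H\mathbf w$ satisfying $\sum_{l=0}^Mx_l=0$, and

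$$\|\mathbf w\|^2=\sum_{l=1}^M\varepsilon^{-2l}|x_l|^2. \tag{9}$$

*Nulling designs.* A nulling beam for in-cell user $k$, scaled so that $x_k=1$, minimizes (9) with some amplitudes set to zero. Let $F$ be the set of remaining indices other than $k$, so that $\sum_{l\in F}x_l=-1$.

If $0\in F$, the minimizer has $x_0=-1$. Otherwise $x_l=-\varepsilon^{2l}/\sum_{l'\in F}\varepsilon^{2l'}$ for $l\in F$. In both cases, the least $l\in F$ has $|x_l|^2\ge\eta$. Nulls on antennas add no further options, because $\mathbf e_l$ is parallel to $\mathbf c_l$.

Now let a nulling design meet $\gamma$, and let a user in a non-leaf cell have signal power $s$. At least one of the following holds:

1. The edge user of some child has signal power at least $\gamma\eta b\,s$.
2. Another user of the same cell receives interference at least $\eta s$, and so has signal power at least $\gamma\eta s$.

The second case is impossible in a cell-orthogonal design. If $\gamma>1$, choose $\varepsilon$ so that $\gamma\eta>1$. The second case then strictly increases the signal power, so repeating it must lead to the first. Starting at the root, we find an edge user at depth $L$ with signal power at least $\gamma\sigma^2(\gamma\eta b)^L$. Therefore

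$$\text{nulling cost}\ \ge\ \frac{\gamma\sigma^2}{M\|\mathbf c_0\|^2}\,(\gamma\eta b)^L. \tag{10}$$

*A coordinated design.* Put $\theta=1-(K-1)/\Gamma>0$. Give beam $k$ the amplitude $1$ at index $k$, the amplitude $-1/\Gamma$ at each other in-cell index, and the amplitude $-\theta/m$ at each of the indices $K,\dots,M$. These amplitudes sum to zero.

Let $n_k$ be the noise plus intercell interference of user $k$, and let $\tau=\sum_kn_k$ over the cell. Multiply beam $k$ by $\sqrt{q_k}$, where

$$Q=\frac{\Gamma\tau}\theta,\qquad q_k=\frac{Q/\Gamma+\Gamma n_k}{1+1/\Gamma}.$$

Then $\sum_kq_k=Q$ and $q_k=\Gamma\big((Q-q_k)/\Gamma^2+n_k\big)$, so every SINR equals $\Gamma$. The edge user of each child receives interference

$$\frac{bQ\theta^2}{m^2}=\mu\tau,\qquad\text{where}\quad\mu=\frac{b(\Gamma-K+1)}{m^2}. \tag{11}$$

Thus the values of $\tau$ at successive depths satisfy $\tau_0=K\sigma^2$ and $\tau_{t+1}=K\sigma^2+\mu\tau_t$.

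Choose $b$ so that $\mu=2$. Each of the $m^t$ base-stations at depth $t$ then uses power at most $C2^t$, with $C$ independent of $t$ and $L$. Hence

$$\text{coordinated cost}\ \le\ 2C\,(2m^{1/p})^L. \tag{12}$$

For small $\varepsilon$, the hypothesis of (a) gives

$$\gamma\eta b=\frac{2\eta m^2\gamma}{\Gamma-K+1}>2m^{1/p}.$$

The ratio of (10) to (12) tends to infinity with $L$. This proves (a) and its extension in (c).

*The small network.* For (b), take $m+1$ cells and let the children of each cell be all the others. For small $\varepsilon$, we can choose $b$ with $m\mu<1<\gamma\eta b$. The coordinated design is consistent with $\tau=K\sigma^2/(1-m\mu)$ in every cell. A nulling design meeting $\gamma$ would yield an infinite sequence of edge users with strictly increasing signal powers, which is impossible. This proves (b) and the rest of (c).

*Dirty-paper coding.* Give all $K$ users of a cell the channel $\mathbf c_0$, and let the edge user be the one encoded first. Use an $M$-ary tree with cross channels $\sqrt b\,\mathbf c_1,\dots,\sqrt b\,\mathbf c_M$. A nulling beam has $x_0=1$ and $F\subseteq\{1,\dots,M\}$, so (10) holds.

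For the coordinated design, give every beam the amplitudes $(1,-1/M,\dots,-1/M)$. The non-edge users see neither the edge user's beam nor intercell interference, so they need fixed powers. If the edge user receives intercell interference $I$, the signal powers in its cell sum to $\Gamma I$ plus a constant. Each child then receives $\mu I$ plus a constant, where now $\mu=b\Gamma/M^2$.

Taking $\mu=2$ gives (12) with $M$ in place of $m$. For small $\varepsilon$ we have $\gamma\eta b>2M^{1/p}$, which proves (d). ∎

### B. The Gain in Rate

**Corollary 1:** *Let $K\le M$. Under a budget on total weighted power, let $\Gamma^\star$ and $\gamma^\star$ be the largest common SINRs of linear designs and of linear nulling designs. Over all networks and budgets,*

$$\sup\ \log_2\frac{1+\Gamma^\star}{1+\gamma^\star}=\log_2\max\Big\{M-K+1,\ \frac{M+1}2\Big\}.$$

*Proof:* Theorems 1 and 3 give $\Gamma^\star\le\min\{M\gamma^\star,\ m\gamma^\star+K-1\}$. If $\gamma^\star\le1$, the first bound makes the ratio at most $(M+1)/2$. If $\gamma^\star\ge1$, the second makes it at most $(m\gamma^\star+K)/(1+\gamma^\star)$, which lies between $(M+1)/2$ and $m$.

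Conversely, Theorem 4(b) and (c) show that the supremum of the ratio is at least $(m\gamma+K)/(1+\gamma)$ for every $\gamma>1$. Let $\gamma\to1$ and $\gamma\to\infty$. ∎

With four antennas, the worst-case gain is about $1.58$ bits per user for $K=2$ and $1.32$ bits for $K=3$.

## V. BASE-STATIONS WITH LIMITED CHANNEL KNOWLEDGE

When $K=M$, the design in Theorem 1 is ordinary per-cell zero-forcing. Its directions use no cross channels, and its least powers are found by distributed power control [16]. Coordination therefore adds at most $K-1$ to its common SINR, on a linear scale. This section shows that other per-cell methods cannot improve that guarantee.

A *per-cell rule* is any deterministic procedure, possibly iterative, in which each base-station chooses linear beams from its in-cell channels and its own users' downlink measurements. The conventional system in [1] is an example.

**Theorem 5:** *Let $\gamma,\Gamma>0$, and take unit weights.*

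*(a) Let $K=M$ and $\Gamma<\gamma+K-1$. Fix a per-cell rule and an invertible in-cell channel matrix $\mathbf H$ common to all cells. For each $N$, there are cross channels for which a design meets $\Gamma$ with base-station powers bounded independently of $N$, while the rule either misses $\gamma$ or uses power exponential in $N$.*

*(b) Let $K<M$ and $R>0$. Fix a per-cell rule in which each base-station may also use its channels to at most $M-K-1$ foreign users, however these are selected. In some network, the rule either misses $\gamma$ or costs more than $R$ times as much as a design meeting $\Gamma$.*

*Proof:* (a) Assume $\Gamma>K-1$ as before, and choose $b$ with $1/\gamma<b<1/(\Gamma-K+1)$. Let base-station $i$ reach every user of cell $i+1$ through $\sqrt{b/K}\,\mathbf H\mathbf s_i$, where $\mathbf s_i\in\{\pm1\}^K$. All other cross channels vanish. Let $n_i$ be the common noise plus intercell interference in cell $i$.

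The rule's precoder $\mathbf W_i$ does not depend on $\mathbf s_i,\mathbf s_{i+1},\dots$. If it meets $\gamma$, then $\mathbf G=\mathbf H^H\mathbf W_i$ has $\|\mathbf G\|_F^2\ge K\gamma n_i$. The interference it causes is $(b/K)\|\mathbf s_i^T\mathbf G\|^2$. The average over all sign vectors is $(b/K)\|\mathbf G\|_F^2\ge b\gamma n_i$.

Choosing the signs successively therefore gives $n_N\ge(b\gamma)^{N-1}\sigma^2$, unless the rule misses $\gamma$. The last base-station then needs exponential power.

With coordination, write $\mathbf s=\mathbf s_i$ and $q=\Gamma n_i/\theta$, with $\theta$ as in Section IV. Choose $\mathbf W_i$ so that $G_{kk}=\sqrt q$ and $G_{lk}=-\sqrt q\,s_ls_k/\Gamma$ for $l\ne k$. Every SINR equals $\Gamma$, and

$$n_{i+1}=\sigma^2+bq\theta^2=\sigma^2+b(\Gamma-K+1)n_i.$$

This sequence is bounded, and so are the powers.

(b) Take $M-K+1$ cells with in-cell channels $\mathbf e_1,\dots,\mathbf e_K$. Let base-station 1 reach one user in each other cell, through independent channels $\mathbf g_j\sim\mathcal{CN}(0,\beta\mathbf I)$. There are no other cross channels. Nulling all $M-K$ of these users meets $\Gamma$ at an almost surely finite cost, whose distribution does not depend on $\beta$.

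Fix a possible selection of known users. It omits some $\mathbf g_j$, which is independent of the resulting first beam $\mathbf w$ of cell 1. Meeting $\gamma$ requires $\|\mathbf w\|^2\ge\gamma\sigma^2$. The probability that this holds and $|\mathbf g_j^H\mathbf w|^2\le\sqrt\beta$ is at most $1/(\gamma\sigma^2\sqrt\beta)$.

Take a union bound over the finitely many selections. With probability tending to one as $\beta\to\infty$, every selection either misses $\gamma$ or forces some base-station to use power at least $\gamma\sqrt\beta$. For large $\beta$, some realization has the claimed property. ∎

## VI. CONCLUSION

The worst-case advantage of optimal coordinated beamforming over cell-orthogonal nulling has two parts. Spare antennas multiply the SINR by $M-K+1$ under the total power criterion, and by its square under the maximum power criterion. Tolerating intracell interference adds $K-1$. One family of networks approaches both parts simultaneously.

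One case is left open. If all beams of a cell must share their nulls and the cost is total power, Theorems 2 and 4 only place the multiplicative factor between $M-K+1$ and its square.

## APPENDIX

This appendix proves Lemma 2. There are finitely many vectors $\mathbf u_S$, and they do not depend on the weights. By continuity we may take all weights positive. After rescaling $f$ and the $\mathbf g_j$, we may take them equal to one.

Work in the exterior algebra $\Lambda V$ with its standard inner product. Let $g_S$ be the wedge product of the $\mathbf g_j$, $j\in S$, in increasing order, with $g_\emptyset=1$. Put $a_S=\mathbf h\wedge g_S$.

*1) Averaging over the nulls.* If $a_S\ne0$, then $|S|\le r-1$ and $\|a_S\|=\|g_S\|\,\|\mathbf\Pi_S\mathbf h\|$. Therefore

$$\|\mathbf u_S\|=\frac{\|g_S\|}{\|a_S\|},\qquad|\mathbf g_j^H\mathbf u_S|\le\|\mathbf\Pi_S\mathbf g_j\|\,\|\mathbf u_S\|=\frac{\|g_{S+j}\|}{\|a_S\|}\quad(j\notin S),$$

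while $\mathbf g_j^H\mathbf u_S=0$ for $j\in S$. It follows that

$$\sum_{a_S\ne0}\|a_S\|^qf(\mathbf u_S)\le\sum_{|S|\le r-1}\Big(\|g_S\|^q+\sum_{j\notin S}\|g_{S+j}\|^q\Big)\le r\sum_T\|g_T\|^q. \tag{13}$$

Here a set $T$ is counted $|T|+1$ times if $|T|<r$, and $r$ times if $|T|=r$. Since $a_\emptyset=\mathbf h\ne0$, the lemma follows from (13) once we prove

$$\sum_T\|g_T\|^q\le r^{q-2}f(\mathbf w)\sum_S\|a_S\|^q. \tag{14}$$

*2) A bilinear map.* Let $x=(x_0,x_1,\dots,x_n)$, where $x_0$ is a linear functional on $V$ and the other entries are scalars. Let $z=(z_S)$ with $z_S\in\Lambda^{|S|+1}V$. Writing $\iota_{x_0}$ for contraction by $x_0$, define

$$B(x,z)_T=\iota_{x_0}z_T+\sum_{j\in T}(-1)^{|\{l\in T:\,l<j\}|}\,x_j\,z_{T-j}. \tag{15}$$

For $x$, $z$ and $B$, let $\|\cdot\|_q$ be the $\ell_q$ norm of the Euclidean norms of the entries.

Take $x_0=\mathbf w^H$, $x_j=\mathbf w^H\mathbf g_j$ and $z_S=a_S$. Then $\|x\|_q^q=f(\mathbf w)$. The identity $\iota_{x_0}(\mathbf h\wedge g_T)=g_T-\mathbf h\wedge\iota_{x_0}g_T$ gives $B(x,z)_T=g_T$. Thus (14) follows from the general bound

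$$\|B(x,z)\|_q\le r^{1-2/q}\,\|x\|_q\,\|z\|_q. \tag{16}$$

*3) The endpoints.* The entry (15) is zero if $|T|>r$, and its first term is zero if $|T|=r$. It therefore has at most $r$ nonzero terms, each of norm at most $\|x\|_\infty\|z\|_\infty$. This proves (16) for $q=\infty$.

For $q=2$, identify $z$ with $\sum_Sz_S\otimes e_S\in\Lambda V\otimes\Lambda\mathbb C^n$, where the $e_S$ form the standard basis of $\Lambda\mathbb C^n$. Then $B(x,z)=(X+Y)z$. Here $X$ is contraction by $x_0$ on the first factor, and $Y$ is exterior multiplication by $\xi=(x_1,\dots,x_n)$ on the second.

The standard identities for these operators are

$$X^*X+XX^*=\|x_0\|^2I,\qquad Y^*Y+YY^*=\|\xi\|^2I.$$

Both $X$ and $X^*$ commute with $Y$ and $Y^*$, since they act on different factors. Hence

$$(X+Y)^*(X+Y)+(X-Y)(X-Y)^*=\|x\|_2^2\,I.$$

So $\|X+Y\|\le\|x\|_2$, which is (16) for $q=2$.

*4) Interpolation.* The bilinear Riesz–Thorin theorem [17, Theorem 4.4.1], used in the same way in [15], gives the following. A complex bilinear map on finite sequences with norm at most $C_2$ from $\ell_2\times\ell_2$ to $\ell_2$, and at most $C_\infty$ from $\ell_\infty\times\ell_\infty$ to $\ell_\infty$, has norm at most $C_2^{2/q}C_\infty^{1-2/q}$ from $\ell_q\times\ell_q$ to $\ell_q$.

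Given $x$ and $z$, fix the direction of each of their entries and let only its complex coefficient vary. Pair each output entry with a fixed unit vector in the direction of the original $B(x,z)_T$, omitting zero entries. This gives a scalar bilinear map with $C_2=1$ and $C_\infty=r$. The theorem yields (16), and hence Lemma 2. ∎
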